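# The exact trade-off between contamination and leverage for bisquare S- and MM-regression estimators at the normal model

Claude

*Autonomous unpublished manuscript*

## Abstract

Omelka and Salibián-Barrera proved that S- and MM-regression estimators are uniformly asymptotically normal over contamination neighbourhoods with limited leverage, and computed lower bounds for the size of these neighbourhoods. We determine this size exactly for the bisquare loss and a normal central model with an intercept and any number of covariates. Let the contamination fraction $\varepsilon$ be below the breakdown point $\min(b,1-b)$, and let the second moment matrix of the contaminating covariates be at most $L^2$ times the central one. We find an explicit constant $\kappa(b,\varepsilon)$, the same in every dimension $p$, with the following properties.

If $\varepsilon L^2\le\kappa(b,\varepsilon)$, the estimators are uniformly consistent and uniformly asymptotically normal about their functionals, on every part of the neighbourhood where the squared covariates are uniformly integrable. With bounded fourth moments this remains true for linear contrasts when $p^2/n\to0$. If $\varepsilon L^2>\kappa(b,\varepsilon)$, the neighbourhood contains a distribution under which the S-estimator is inconsistent and the limit law of the MM-estimator has nonzero mean. For a class of other central models with symmetric unimodal errors, we obtain the threshold for S-estimators to first order as $\varepsilon\to0$.

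## 1 Introduction

Inference based on a robust estimator usually rests on a normal approximation. The contaminating distribution is unknown, so the approximation should be valid uniformly over a neighbourhood of the model, and one needs to know how large that neighbourhood can be.

For location estimators, Hampel (1971) and Davies (1998) obtained uniform results on neighbourhoods of unspecified size. Salibian-Barrera and Zamar (2004) gave computable sizes for location estimators that use an S-scale.

Omelka and Salibián-Barrera (2006, 2010), cited below as OS with the numbering of the 2006 report, treated the S-estimators of Rousseeuw and Yohai (1984) and the MM-estimators of Yohai (1987). Their main result (Theorem 3 and Corollary 1) gives uniform asymptotic linearity and normality. It assumes that the population objective has a unique, uniformly separated and uniformly nondegenerate minimum. For the bisquare loss and a normal central model with one or two covariates, they checked this numerically and found that the admissible contamination decreases as the leverage of the outliers grows. Their values are lower bounds. They leave open where the conclusions actually fail and how this depends on the dimension.

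Later work has addressed related questions. Fasano, Maronna, Sued and Yohai (2012) prove continuity and differentiability of S- and MM-functionals at a given distribution where the minimum is unique. Smucler (2016) allows the dimension to grow under the linear model. For M-estimators with a fixed scale, Mei, Bai and Montanari (2018) prove uniqueness of the stationary point, and Zhang, Mei, Shi and Xu (2019) extend this to a sufficiently small fraction of contaminated responses. To our knowledge, the bounds of OS remain the best available for uniform asymptotics of S- and MM-regression estimators with contaminated covariates.

In this paper we replace those bounds, for the bisquare loss and the normal central model, by one explicit inequality that is necessary and sufficient and does not involve the dimension (Theorems 1 and 5). Under this inequality and uniform integrability we obtain the uniform rate $\sqrt{p/n}$ and, for fixed $p$, the conclusions of OS (Theorems 2 and 3). With bounded fourth moments, the remainder in the linear expansion of each contrast is of order $p/n$.

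Like Salibian-Barrera and Zamar (2004) and OS, we compare the curvature supplied by the central model with the negative curvature that outliers can produce. The new step is to use the estimating equations in this comparison. Outliers that displace the fit must have positive loss. This inflates the scale, which in turn raises the standardized curvature of the central model. We show that this gain compensates for the displacement at every stationary point.

Section 2 sets up the notation, and Section 3 gives the threshold. Sections 4 and 5 concern the consistency and asymptotic normality of S-estimators, and Section 6 treats MM-estimators. Section 7 concludes, and the proofs are collected in Section 8.

## 2 Definitions

We observe $n$ independent copies of $(Y,X)$, where $X=(1,W^\top)^\top\in\mathbb R^p$ and $p\ge2$. Under the central distribution $H_0$ we have $Y=\theta_0^\top X+u$, and by equivariance we take $\theta_0=0$. Except in Section 5.1 we assume:

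**B.1** Under $H_0$, the error $u\sim N(0,1)$ and the covariates $W\sim N(0,I_{p-1})$ are independent.

For $L\ge1$ let
$$\mathcal H_p(\varepsilon,L)=\big\{(1-\varepsilon)H_0+\varepsilon H^*:\ \mathsf E_{H^*}XX^\top\preceq L^2I_p\big\}.\tag{2.1}$$
No restriction is placed on $Y$ under $H^*$. Since $H_0$ satisfies the constraint, smaller fractions of contamination are included. By equivariance, our results cover any nondegenerate normal covariates and errors, with the constraint written as $\mathsf E_{H^*}XX^\top\preceq L^2\mathsf E_{H_0}XX^\top$.

We use the bisquare loss $\rho(t)=1-(1-t^2)_+^3$, with $\psi=\rho'$. Put
$$g(\theta,s)=g_H(\theta,s)=\mathsf E_H\,\rho\Big(\frac{Y-\theta^\top X}{s}\Big),$$
and let $g_n$ be the same function for the empirical measure $P_n$. Fix $b\in(0,1)$. We assume throughout:

**A.1** $0<\varepsilon<\min(b,1-b)$.

The M-scale $\sigma(H,\theta)$ is the solution $s$ of $g(\theta,s)=b$. The S-scale and its estimator are
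$$\sigma(H)=\inf_\theta\sigma(H,\theta),\qquad \hat\sigma_n=\inf\{s>0:\ g_n(\theta,s)\le b\text{ for some }\theta\}.$$
For $k\ge1$ let
$$\theta_k(H)\in\arg\min_\theta g(\theta,k\sigma(H)),\qquad \hat\theta_{k,n}\in\arg\min_\theta g_n(\theta,k\hat\sigma_n).$$
Any measurable choice of $\hat\theta_{k,n}$ is allowed, and it is arbitrary when no minimizer exists.

The case $k=1$ is the S-regression estimator. The case $k>1$ is the MM-estimator whose two tuning constants have ratio $k$; the usual choice is $b=1/2$ and $k=4.685/1.548$. The first tuning constant has been absorbed into the scale.

We consider families $\mathcal H\subset\bigcup_p\mathcal H_p(\varepsilon,L)$, which may contain distributions of different dimensions. With $e$ ranging over unit vectors, we use the following conditions.

**X.1** $\ \omega(M):=\sup_{H\in\mathcal H}\sup_e\mathsf E_H(e^\top X)^2\,\mathbb I\{|e^\top X|>M\}\to0$ as $M\to\infty$.

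**X.2** $\ \sup_{H\in\mathcal H}\sup_e\mathsf E_H(e^\top X)^4<\infty$.

Condition X.2 implies X.1, which takes the place of conditions N.1 and (5.4) of OS. Any single member of (2.1) satisfies X.1.

**Definition 1.** We write $R_n=UO_P(a_{n,p})$ if for every $\delta>0$ there are $M,\tau_0>0$ such that $P_H(|R_n|>Ma_{n,p})\le\delta$ whenever $H\in\mathcal H$ and $p/n\le\tau_0$. For fixed $p$, we write $R_n=Uo_P(a_n)$ if $\sup_{H\in\mathcal H}P_H(|R_n|>\delta a_n)\to0$ for every $\delta>0$. If $R_n$ depends on a nonrandom unit vector, the probability bounds must also be uniform in that vector.

## 3 Uniqueness of the S-regression functional

For $\xi\sim N(0,1)$ and $v>0$ define
$$m(v)=1-\mathsf E\rho(\sqrt v\,\xi),\qquad D(v)=\mathsf E\psi'(\sqrt v\,\xi).$$
Both functions are positive and decrease strictly to zero (see Lemma 1). Define $v_*$ and $\kappa(b,\varepsilon)$ by
$$(1-\varepsilon)\{1-m(v_*)\}=b,\qquad \kappa(b,\varepsilon)=\tfrac5{24}(1-\varepsilon)D(v_*).\tag{3.1}$$
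The constant comes from $\min\psi'=-24/5$, which is attained at $\pm t_*$ with $t_*=\sqrt{3/5}$. Our condition is

**T** $\quad\varepsilon L^2\le\kappa(b,\varepsilon)$.

**Theorem 1.** *Assume A.1 and B.1, and let $p\ge2$ and $L\ge1$.*

*(a) If T holds, then for every $H\in\mathcal H_p(\varepsilon,L)$ the function $\sigma(H,\cdot)$ has exactly one stationary point in $\mathbb R^p$. This point is the global minimizer $\theta_1(H)$, and the Hessian there is positive definite.*

*(b) If T fails, there is $H\in\mathcal H_p(\varepsilon,L)$, with $H^*$ finitely supported, such that $\sigma(H,\cdot)$ has at least two global minimizers and $\hat\theta_{1,n}$ does not converge in probability to any constant.*

### 3.1 The size of the neighbourhoods

The function $\kappa(b,\cdot)$ decreases to zero on $[0,1-b)$. Hence T is equivalent to $\varepsilon\le\varepsilon^*(b,L)$, where $\varepsilon^*$ is the unique root of $\varepsilon L^2=\kappa(b,\varepsilon)$. With $M_j=\mathsf E\,\xi^j\mathbb I\{v\xi^2\le1\}$ we have
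$$m(v)=M_0-3vM_2+3v^2M_4-v^3M_6,\qquad D(v)=6(M_0-6vM_2+5v^2M_4).$$
As $L\to\infty$, $L^2\varepsilon^*(b,L)\to\kappa(b,0)$. This limit is about $0.627$, $0.332$ and $0.194$ for $b=0.25$, $0.40$ and $0.50$.

OS considered contaminating covariates with variance $0.5$ and mean $1,\dots,5$. Table 1 uses the smallest $L$ for which (2.1) contains each of these classes. Our entries are thresholds for the larger class (2.1), and they apply in every dimension. The numerical values are not used in the proofs.

| Mean in OS | $L^2$ | $b=0.25$ | $b=0.40$ | $b=0.50$ |
|---|---|---|---|---|
| – | 1 | $>0.25$ | 0.175 | 0.114 |
| 1 | 2.28 | 0.182 (0.14) | 0.103 (0.08) | 0.064 (0.05) |
| 2 | 5.41 | 0.095 (0.08) | 0.052 (0.04) | 0.032 (0.02) |
| 3 | 10.45 | 0.054 (0.04) | 0.029 (0.02) | 0.017 (0.01) |
| 4 | 17.47 | 0.034 (0.03) | 0.018 (0.01) | 0.011 (0.01) |
| 5 | 26.48 | 0.023 (0.02) | 0.012 (0.01) | 0.007 (0.00) |

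*Table 1: The threshold $\varepsilon^*(b,L)$. The lower bounds of OS for one covariate are in parentheses.*

## 4 Uniform consistency of the S-estimators

Conditions T and X.1 force the objective to grow quadratically about its minimum, with a constant that does not depend on $H$ or $p$. This gives a rate of convergence as well as consistency.

**Theorem 2.** *Assume A.1, B.1, T and X.1. Then*
$$|\hat\sigma_n-\sigma(H)|+\|\hat\theta_{1,n}-\theta_1(H)\|=UO_P\big(\sqrt{p/n}\big).$$
*If $p$ is fixed, then for every $\delta>0$,*
$$\lim_{N\to\infty}\sup_{H\in\mathcal H}P_H\Big[\sup_{n\ge N}\big\{|\hat\sigma_n-\sigma(H)|+\|\hat\theta_{1,n}-\theta_1(H)\|\big\}>\delta\Big]=0.$$

## 5 Uniform asymptotic normality of the S-estimators

Write $\sigma=\sigma(H)$ and $t_k=(Y-\theta_k(H)^\top X)/(k\sigma)$, and put
$$b_H=\mathsf E_H\psi(t_1)t_1,\qquad C_k=\mathsf E_H\psi'(t_k)XX^\top,\qquad d_k=\mathsf E_H\psi'(t_k)t_kX.$$
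The influence functions of the scale and regression functionals are
$$J=\frac{\sigma}{b_H}\{\rho(t_1)-b\},\qquad I_k=kC_k^{-1}\{\sigma\psi(t_k)X-d_kJ\}.$$
Let $\Sigma_k=\mathsf E_HI_kI_k^\top$.

**Theorem 3.** *Assume A.1, B.1, T and X.1. Then $\mathsf E_HJ^2$ and the eigenvalues of $\Sigma_1$ are bounded away from $0$ and $\infty$ on $\mathcal H$. For unit vectors $\lambda$,*
$$\hat\sigma_n-\sigma(H)=P_nJ+UO_P(p/n),\qquad \lambda^\top\{\hat\theta_{1,n}-\theta_1(H)\}=P_n\lambda^\top I_1+R_n,$$
*where*

*(i) $R_n=Uo_P(n^{-1/2})$ if $p$ is fixed;*

*(ii) $R_n=UO_P(p/n)$ if X.2 holds.*

*In case (i), and in case (ii) over dimensions $p\le p_n$ with $p_n^2/n\to0$,*
$$\sup_{H}\sup_{\|\lambda\|=1}\sup_{x\in\mathbb R}\left|P_H\left[\frac{\sqrt n\,\lambda^\top\{\hat\theta_{1,n}-\theta_1(H)\}}{(\lambda^\top\Sigma_1\lambda)^{1/2}}\le x\right]-\Phi(x)\right|\to0,\tag{5.1}$$
*and the same holds for $\sqrt n\{\hat\sigma_n-\sigma(H)\}/(\mathsf E_HJ^2)^{1/2}$. In case (i), the law of $\sqrt n\,\Sigma_1^{-1/2}\{\hat\theta_{1,n}-\theta_1(H)\}$ also converges to the $p$-variate standard normal law in the Prokhorov metric, uniformly on $\mathcal H$.*

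The distribution in Theorem 1(b) satisfies X.2. Therefore T cannot be weakened in Theorems 2 and 3, even if only pointwise convergence is required.

### 5.1 Other central distributions

For small $\varepsilon$, the leading term of the threshold has the same form without normality. Here we replace B.1 by:

**B.2** Under $H_0$, $\mathsf EXX^\top$ is the identity and $P(\theta^\top X=0)=0$ for every $\theta\ne0$. The error $u$ is independent of $X$ and has an even density that is strictly decreasing on $[0,\infty)$.

Let $\sigma_0$ solve $\mathsf E\rho(u/\sigma_0)=b$, and put $\kappa_0=\frac5{24}\mathsf E\psi'(u/\sigma_0)$. Integration by parts shows that $\kappa_0>0$.

**Theorem 4.** *Fix $p$, $b$ and a distribution $H_0$ satisfying B.2. For each positive $\kappa\ne\kappa_0$ there is $\varepsilon_1>0$ such that the following hold for $0<\varepsilon\le\varepsilon_1$ and $L\ge1$.*

*(a) If $\varepsilon L^2\le\kappa<\kappa_0$, the S-functional is unique on $\mathcal H_p(\varepsilon,L)$. The conclusions of Theorems 2 and 3 for fixed $p$ hold on every subfamily satisfying X.1.*

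*(b) If $\varepsilon L^2\ge\kappa>\kappa_0$, the S-functional is not unique at some $H\in\mathcal H_p(\varepsilon,L)$.*

## 6 MM-estimators

An efficient MM-estimator has a larger tuning constant than the S-estimator, so one might expect it to tolerate more contamination. For asymptotic normality it does not. Beyond the threshold the S-scale can have a nonstandard limit, which reaches the MM-estimator through the vector $d_k$.

**Theorem 5.** *Assume A.1 and B.1, and fix $k>1$.*

*(a) If T holds, $\theta_k(H)$ is unique on $\mathcal H_p(\varepsilon,L)$. Theorems 2 and 3 hold, under their stated assumptions, with $\hat\theta_{k,n},\theta_k,I_k,\Sigma_k$ in place of $\hat\theta_{1,n},\theta_1,I_1,\Sigma_1$.*

*(b) If T fails, then for every $p\ge2$ there is $H\in\mathcal H_p(\varepsilon,L)$, with $H^*$ finitely supported, such that $\theta_k(H)$ is unique and $\sqrt n\{\hat\theta_{k,n}-\theta_k(H)\}$ converges in law to a distribution with nonzero mean.*

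## 7 Conclusion

For the bisquare loss at the normal model, and for contamination below the breakdown point, the inequality $\varepsilon L^2\le\kappa(b,\varepsilon)$ decides exactly when the normal approximation for S- and MM-estimators holds uniformly on all subfamilies of (2.1) that satisfy X.1. The threshold depends neither on the number of covariates nor on the efficiency of the MM-step.

As in OS, the limits are centred at the functionals $\theta_k(H)$, which generally differ from $\theta_0$. For non-normal central models we have determined only the leading term of the threshold for S-estimators. We do not claim that the condition $p^2/n\to0$ is necessary.

## 8 Proofs

Write $\eta=1-\varepsilon$, $\mu=\varepsilon H^*$, $m_*=m(v_*)=1-b/\eta$ and $D_*=D(v_*)$. Under T, for every unit vector $e$,
$$\int(e^\top X)^2d\mu\le\tfrac5{24}\eta D_*.\tag{8.1}$$
Positive constants $c,C$ may depend on $b,\varepsilon,L,k$ and the family $\mathcal H$, but not on $H$, $n$ or $p$.

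Define
$$N_0(z,v)=1-\mathsf E\rho(\sqrt z+\sqrt v\,\xi),\qquad N_j=(-2\partial_z)^jN_0.$$
As a function of $\alpha$, with $z=\alpha^2$, the first four derivatives of $N_0(\alpha^2,v)$ are
$$-\alpha N_1,\qquad -N_1+zN_2,\qquad \alpha(3N_2-zN_3),\qquad 3N_2-6zN_3+z^2N_4.\tag{8.2}$$
This function satisfies the heat equation $2\partial_v=\partial_\alpha^2$. Consequently
$$m(v)=N_0(0,v),\qquad D(v)=N_1(0,v)=-2m'(v),\qquad D'(v)=-\tfrac32N_2(0,v).$$

**Lemma 1.** *For $z\ge0$ and $v>0$:*

*(i) $N_0,\dots,N_4$ are positive and log-concave in $z$. In particular,*
$$N_1/N_0\ge N_2/N_1\ge N_3/N_2\ge N_4/N_3.$$

*(ii) $N_0N_2\ge\frac23N_1^2$ and $N_1N_3\ge\frac12N_2^2$, and $D/m$ is decreasing.*

*(iii) $N_0(z,v)\le m(v+z)$.*

*(iv) With $a=N_2(z,v)/N_1(z,v)$, for every $h\ge0$,*
$$D(v+h)\le N_1(z,v)\,e^{az/2}(1+ah)^{-3/2}.$$

*Proof.* Let $\xi_d$ be standard normal in $\mathbb R^d$, and let $\|x\|^2=z$. Then $\|x+\sqrt v\xi_d\|^2$ has the law of $2v\Gamma_{K+d/2}$, where $K$ is Poisson with mean $z/(2v)$ and $\Gamma_r$ is a gamma variable of shape $r$. Differentiating the Poisson weights gives
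$$\partial_z\mathsf Ef(2v\Gamma_{K+d/2})=\frac1{2v}\mathsf E\{f(2v\Gamma_{K+d/2+1})-f(2v\Gamma_{K+d/2})\}.\tag{8.3}$$
For bounded Lipschitz $f$, integration by parts turns the right side into $\mathsf Ef'(2v\Gamma_{K+d/2+1})$. Therefore, for $j\le3$,
$$N_j(\|x\|^2,v)=\mathsf Ef_j\big(\|x+\sqrt v\,\xi_{2j+1}\|^2\big),\qquad x\in\mathbb R^{2j+1},\tag{8.4}$$
where $f_0(y)=(1-y)_+^3$, $f_1(y)=6(1-y)_+^2$, $f_2(y)=24(1-y)_+$ and $f_3(y)=48\,\mathbb I\{y<1\}$.

Applying (8.3) to $f_3$ shows that, up to positive factors depending only on $v$,
$$N_4(z,v)\propto e^{-z/(2v)}\sum_{i\ge0}\frac{(z/4v^2)^i}{i!\,\Gamma(i+9/2)}\propto e^{-z/(2v)}\prod_{l\ge1}\Big(1+\frac{z}{v^2j_l^2}\Big).$$
The last step is the product formula for the Bessel function of order $7/2$, whose positive zeros are the $j_l$ (Watson, 1944, §15.41). Thus $N_4$ is positive and log-concave. We have $N_j(z,v)=\frac12\int_z^\infty N_{j+1}(y,v)dy$ for $j\le3$, and tail integrals of log-concave functions are log-concave. This proves (i).

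Repeated integration shows that $N_3,N_2,2N_1,6N_0$ are the moments of orders $0,1,2,3$ of $(y-z)/2$ under the measure $\frac12N_4(y,v)dy$ on $(z,\infty)$. The Cauchy–Schwarz inequality gives the two inequalities in (ii). Also $(D/m)'=(N_1^2-3N_0N_2)/(2N_0^2)$, evaluated at $z=0$, and this is negative.

By (8.4), $m(v+z)=\mathsf EN_0(z\xi^2,v)$. Since $N_0$ is convex in $z$, Jensen's inequality gives (iii).

Similarly, $D(v+h)=\mathsf EN_1(h\|\xi_3\|^2,v)$. Log-concavity gives $N_1(y,v)\le N_1(z,v)e^{-a(y-z)/2}$, and taking expectations proves (iv). ∎

Write $\theta/s=(\alpha,\beta^\top)^\top$. Under B.1,
$$g(\theta,s)=\eta\{1-N_0(\alpha^2,s^{-2}+\|\beta\|^2)\}+\int\rho\Big(\frac{Y-\theta^\top X}s\Big)d\mu.$$
Lemma 1(iii) therefore gives
$$g(\theta,s)\ge\eta\Big\{1-m\Big(\frac{1+\|\theta\|^2}{s^2}\Big)\Big\},\qquad\text{so that}\qquad g(\theta,s)\le b\ \Rightarrow\ 1+\|\theta\|^2\le v_*s^2.\tag{8.5}$$

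**Lemma 2.** *We have $\psi^2\le12\rho(1-\rho)$. For $0\le x<1$,*
$$48x(1-\rho)-\psi'\le\tfrac{24}5(1-x)^{-2}.$$

*Proof.* Put $r=(1-t^2)_+$. Then $\rho=1-r^3$, $\psi^2=36(1-r)r^4$ and $-\psi'=24r-30r^2$. The first claim follows from $1+r+r^2\ge3r$.

The function $\Psi(x)=\max_{0\le r\le1}(48xr^3+24r-30r^2)$ is convex, and $\Psi(0)=24/5$. Moreover,
$$48x-6-(48xr^3+24r-30r^2)=6(1-r)\{8x(1+r+r^2)-1-5r\}.$$
For $x\ge11/40$ the expression in braces is at least $(11r^2-14r+6)/5>0$, so $\Psi(x)=48x-6$. The claim on $[11/40,1)$ follows from
$$\max_{0\le x\le1}(48x-6)(1-x)^2=\tfrac{343}{72}<\tfrac{24}5.$$
On $[0,11/40]$, convexity and $\Psi(11/40)=36/5$ give $\Psi(x)\le\frac{24}5(1+2x)\le\frac{24}5(1-x)^{-2}$. ∎

In the next two lemmas we allow $H^*$ to put mass on $Y=\pm\infty$, where $\rho=1$ and its derivatives vanish. This is needed for a compactness argument in Lemma 5. By dominated convergence $g$ is twice continuously differentiable, and $\partial_sg<0$ because of the central component.

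**Lemma 3.** *Assume B.1 and (8.1). If $\nabla_\theta g(\theta,s)=0$ and $g(\theta,s)\le b$, then $\nabla_\theta^2g(\theta,s)$ is positive definite.*

*Proof.* Put $t=(Y-\theta^\top X)/s$, $z=\alpha^2$ and $v=s^{-2}+\|\beta\|^2$, and evaluate all the $N_j$ at $(z,v)$. Define
$$\Delta=N_0-m_*,\qquad \zeta=\frac{zN_2}{N_1},\qquad \chi=\frac{\Delta N_2}{N_1^2},\qquad \vartheta=\sqrt{1+\zeta}\,e^{-\zeta/2},\qquad x=\chi\vartheta.$$
The hypothesis $g\le b$ says that $\int\rho(t)d\mu\le\eta\Delta$. In particular $\Delta\ge0$. Also $v+z\le v_*$ by (8.5).

*Step 1: the estimating equation.* Fix a unit vector $e=(e_0,e_1^\top)^\top$, and set
$$y=\beta^\top e_1,\qquad q=\alpha e_0+(1-\zeta)y.$$
By (8.2) and the heat equation, $\mathsf E_{H_0}\psi(t)e^\top X=-N_1q$. Stationarity thus gives $\int\psi(t)e^\top X\,d\mu=\eta N_1q$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$(\eta N_1q)^2\le\eta\Delta\int12\{1-\rho(t)\}(e^\top X)^2d\mu.$$
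Equivalently,
$$\eta N_2q^2\le12\chi\int\{1-\rho(t)\}(e^\top X)^2d\mu.\tag{8.6}$$
For $e=(1,0,\dots,0)^\top$ we have $q=\alpha$, and (8.1) yields
$$\zeta\le\tfrac52\,\chi\,D_*/N_1.\tag{8.7}$$

*Step 2: the gain in curvature.* Let $a=N_2/N_1$ and $h_*=v_*-v\ge z$. By Lemma 1(iii) and (iv),
$$\Delta\le m(v+z)-m(v_*)=\frac12\int_z^{h_*}D(v+h)\,dh\le\frac{N_1e^{\zeta/2}}a\big\{(1+\zeta)^{-1/2}-(1+ah_*)^{-1/2}\big\}.$$
Hence $(1+ah_*)^{-1/2}\le(1+\zeta)^{-1/2}(1-x)$, and in particular $x<1$. Applying Lemma 1(iv) at $h_*$ gives
$$N_1\ge D_*\,(1+\zeta)\,\vartheta\,(1-x)^{-3}.\tag{8.8}$$

*Step 3: a bound on $\zeta$.* By Lemma 1(i) and (ii),
$$N_1/N_0\ge D(v)/m(v)\ge D_*/m_*,\qquad \chi\le\Delta/N_0.$$
So (8.7) gives $\zeta\le\frac52(1-m_*/N_0)(m_*/N_0)\le\frac58$. Combining (8.7) with (8.8), we get
$$\zeta(1+\zeta)^2e^{-\zeta}\le\tfrac52x(1-x)^3\le\tfrac{135}{512}<0.264.$$
On $[0,5/8]$ the left side is increasing and at least $\zeta$. At $\zeta=2/9$ it exceeds $0.265$. Therefore
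$$\zeta\le\tfrac29,\qquad \zeta\le\tfrac52x,\qquad \vartheta\ge e^{-\zeta^2/4}\ge1-\tfrac14\zeta^2\ge\tfrac{80}{81}.\tag{8.9}$$

*Step 4: the central part of the Hessian.* Put $\zeta_3=zN_3/N_2$ and $\zeta_4=zN_4/N_3$. By Lemma 1, $\zeta/2\le\zeta_3\le\zeta$ and $0\le\zeta_4\le\zeta$.

By the heat equation, the second derivative of $N_0(\alpha^2,s^{-2}+\|\beta\|^2)$ with respect to $(\alpha,\beta)$ in the direction $e$ is $(\partial_\alpha^2+2e_0y\,\partial_\alpha^3+y^2\partial_\alpha^4)N_0$. Using (8.2) and then $\alpha e_0=q-(1-\zeta)y$, we obtain
$$\begin{aligned}\mathsf E_{H_0}\psi'(t)(e^\top X)^2&=N_1(1-\zeta)-N_2\{2(3-\zeta_3)\alpha e_0y+(3-6\zeta_3+\zeta_3\zeta_4)y^2\}\\&=N_1(1-\zeta)+N_2\{By^2-2(3-\zeta_3)qy\},\end{aligned}$$
where
$$B=3-6\zeta+4\zeta_3+2\zeta\zeta_3-\zeta_3\zeta_4\ge3-4\zeta+\zeta^2/2>0.$$
Completing the square,
$$By^2-2(3-\zeta_3)qy\ge-\frac{(3-\zeta/2)^2}{3-4\zeta+\zeta^2/2}\,q^2.$$
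The fraction is increasing on $[0,2/9]$, so it is at most $676/173<320/81\le4\vartheta$.

*Step 5: the full Hessian.* We add the contamination, and use (8.6), Lemma 2 and (8.1):
$$\begin{aligned}s^2e^\top\nabla^2_\theta g\,e&\ge\eta N_1(1-\zeta)-4\vartheta\,\eta N_2q^2+\int\psi'(t)(e^\top X)^2d\mu\\&\ge\eta N_1(1-\zeta)-\int\big[48x\{1-\rho(t)\}-\psi'(t)\big](e^\top X)^2d\mu\\&\ge\eta\{N_1(1-\zeta)-D_*(1-x)^{-2}\}.\end{aligned}$$
By (8.9), $(1-\zeta^2)\vartheta\ge1-\frac54\zeta^2\ge1-\frac{25}{36}x$. Together with (8.8), this gives
$$s^2e^\top\nabla^2_\theta g\,e\ge\tfrac{11}{36}\,\eta D_*\,x(1-x)^{-3},$$
which is positive if $x>0$.

If $x=0$, then $\Delta=0$, $\zeta=0$ and $q=0$, and $t=0$ holds $\mu$-almost everywhere. Since $\psi'(0)>0$, the first inequality of this step gives the lower bound $\eta N_1>0$. ∎

**Lemma 4.** *Assume A.1, B.1 and (8.1). For $\mu(|Y|=\infty)<b'\le b$, let $S(\theta)$ solve $g(\theta,S(\theta))=b'$. Then $S$ has exactly one stationary point, and this is a nondegenerate global minimum. Moreover, if $s>0$ and $g(\theta,s)\le b$ for some $\theta$, then $g(\cdot,s)$ has a unique global minimizer, with positive definite Hessian.*

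*Proof.* As $s$ increases, $g(\theta,s)$ decreases strictly from a limit of at least $\eta>b$ to $\mu(|Y|=\infty)$. So $S$ is well defined, and it is $C^2$ by the implicit function theorem. By (8.5), $S(\theta)\to\infty$ as $\|\theta\|\to\infty$.

At a stationary point of $S$ we have $\nabla_\theta g=0$ and $\nabla^2S=\nabla_\theta^2g/(-\partial_sg)$. By Lemma 3, every stationary point is therefore a nondegenerate local minimum.

Each trajectory of $\dot\theta=-\nabla S(\theta)$ stays in a compact set. It thus has a stationary limit point, to which it must converge. The basins of attraction of the stationary points are open and disjoint, and they cover $\mathbb R^p$. Since $\mathbb R^p$ is connected, there is only one.

For the last claim, (8.5) shows that the minimum $b'$ of $g(\cdot,s)$ is attained. It lies in the stated range. For this $b'$ we have $S\ge s$, with equality exactly at the minimizers of $g(\cdot,s)$. ∎

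**Proof of Theorem 1(a).** Take $b'=b$ in Lemma 4. ∎

Since $g(\theta_1(H),k\sigma(H))\le b$, Lemma 4 also gives the uniqueness asserted in Theorem 5(a).

**Lemma 5.** *Assume A.1 and B.1, and fix $k\ge1$. There are positive constants $s_1,s_2,K,c$ such that every $H\in\mathcal H$ satisfies:*

**P.1** *$s_1\le\sigma(H)\le s_2$. For $s\in[s_1/2,2ks_2]$, we have $g(\theta,s)\ge b+c$ if $\|\theta\|\ge K$, and $-\partial_sg(\theta,s)\ge c$ if $\|\theta\|\le K$.*

*If T and X.1 hold as well, then for $j\in\{1,k\}$:*

**P.2** *$g(\theta,j\sigma(H))-g(\theta_j(H),j\sigma(H))\ge c\|\theta-\theta_j(H)\|^2$ for $\|\theta\|\le K$.*

*Proof.* By (8.5) we may take $s_1=v_*^{-1/2}$. Define $s_2$ by $\eta\{1-m(s_2^{-2})\}=b-\varepsilon$, so that $g(0,s_2)\le b$. The existence of $K$ follows from (8.5) and $\eta>b$. Finally, $-\partial_sg\ge\eta\,\mathsf E_{H_0}\psi(t)t/s$, and this is a positive continuous function of $(\alpha,\|\beta\|,s)$ alone. This proves P.1.

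Suppose P.2 fails for every $c>0$. Then for one value of $j$ there are $H_l\in\mathcal H$ and $\theta_l'\ne\bar\theta_l:=\theta_j(H_l)$ in the ball of radius $K$ such that, with $\bar s_l=j\sigma(H_l)$,
$$\frac{g_{H_l}(\theta'_l,\bar s_l)-g_{H_l}(\bar\theta_l,\bar s_l)}{\|\theta'_l-\bar\theta_l\|^2}\to0.\tag{8.10}$$
Rotate $W$ so that the slope parts of $\theta'_l$ and $\bar\theta_l$ involve at most two coordinates, and discard the other coordinates. This preserves B.1, (8.1), X.1 and (8.10). The point $\bar\theta_l$ remains a global minimizer, with value at most $b$. We may thus assume that $p\le3$ is fixed.

Along a subsequence, $\bar s_l\to s$, $\bar\theta_l\to\bar\theta$ and $\theta'_l\to\theta'$, and $H_l^*$ converges weakly on $[-\infty,\infty]\times\mathbb R^p$. The limit $H$ of $H_l$ satisfies (8.1). By X.1, the functions $g_{H_l}(\cdot,\bar s_l)$ and their Hessians converge locally uniformly to $g_H(\cdot,s)$ and its Hessian.

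Both $\bar\theta$ and $\theta'$ therefore minimize $g_H(\cdot,s)$, with value at most $b$. By Lemma 4 they coincide, and the Hessian there is positive definite. A second-order Taylor expansion about $\bar\theta_l$ now contradicts (8.10). ∎

**Lemma 6.** *Let $\phi(a,d;Y,X)$ vanish at $(a,d)=(0,0)$ and be Lipschitz in $(a,d)\in[-a_0,a_0]\times\mathbb R$, with constant $\Lambda(Y,X)$. Then, with an absolute constant $C$,*
$$\mathsf E\sup_{|a|\le\delta\wedge a_0,\ \|h\|\le\delta}\big|(P_n-H)\,\phi(a,h^\top X;Y,X)\big|\le C\delta\,\big(\mathsf E\Lambda^2\|X\|^2/n\big)^{1/2}.$$

*Proof.* Symmetrize with standard normal multipliers. The resulting process is symmetric and vanishes at the origin, so removing the absolute value costs a factor of at most $2$.

Given the data, its increments are dominated in $L^2$ by those of $n^{-1}\sum_i\Lambda_i(\xi_i'a+\xi_i''h^\top X_i)$, where the $\xi_i',\xi_i''$ are independent standard normal variables. The Sudakov–Fernique inequality states that this domination orders the expected suprema of centred Gaussian processes. Since $\|X_i\|\ge1$, the second process has expected supremum at most $2\delta n^{-1}(\sum_i\Lambda_i^2\|X_i\|^2)^{1/2}$. Jensen's inequality completes the proof. ∎

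**Proof of Theorems 2, 3 and 5(a).** Let $\tau=\sqrt{p/n}$ and $j\in\{1,k\}$, and write
$$\theta_j=\theta_j(H),\qquad s=j\sigma,\qquad \hat a=j(\hat\sigma_n-\sigma),\qquad \hat h=\hat\theta_{j,n}-\theta_j,\qquad \nu_n=g_n-g.$$
We have $\mathsf E_H(e^\top X)^2\le1+\varepsilon L^2$. Hence the first two derivatives of $g$ are bounded in operator norm when the scale is at least $s_1/2$. The functions $\rho((r-d)/(s+a))$ and $\psi((r-d)/(s+a))$ are Lipschitz in $(a,d)\in[-s/2,s/2]\times\mathbb R$, uniformly in $r$.

*Step 1: consistency.* Let $\delta_n$ be the supremum of $|\nu_n|$ over all its arguments. The function $\rho(t)$ is a mixture of indicators $\mathbb I\{|t|>r\}$. So $\delta_n$ is at most twice the supremum of $|P_n-H|$ over half-spaces of $\mathbb R^{p+1}$.

For a class of sets of VC dimension $V$, the expected supremum is at most $C\sqrt{V/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Together with the bounded differences inequality, this gives
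$$P_H(\delta_n>C\tau+x)\le e^{-2nx^2}.\tag{8.11}$$

By P.1, for small $a>0$ we have $\inf_\theta g(\theta,\sigma-a)\ge b+ca$ and $g(\theta_1,\sigma+a)\le b-ca$. When $\delta_n$ is below a fixed constant, it follows that $|\hat\sigma_n-\sigma|\le C\delta_n$.

On the same event, $g_n(\theta,j\hat\sigma_n)>b$ for $\|\theta\|\ge K$, and $\min_\theta g_n(\theta,\hat\sigma_n)=b$ by continuity. Thus $\hat\theta_{j,n}$ exists, has norm less than $K$, and is a stationary point. By P.2,
$$c\|\hat h\|^2\le2\delta_n+C|\hat a|\le C\delta_n.$$
Now (8.11) gives $\hat a=UO_P(\tau)$. For fixed $p$, summing (8.11) over $n\ge N$ gives the second assertion of Theorem 2.

*Step 2: the rate.* From $g_n(\theta_j+\hat h,s+\hat a)\le g_n(\theta_j,s+\hat a)$, P.2 and the bound on $\partial_s\nabla_\theta g$, we obtain
$$c\|\hat h\|^2\le C\|\hat h\||\hat a|+|\nu_n(\theta_j+\hat h,s+\hat a)-\nu_n(\theta_j,s+\hat a)|.$$
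By Lemma 6, the supremum of the last term over $\|h\|\le\delta$ and $|a|\le\delta\wedge(s/2)$ has expectation at most $C\delta\tau$.

We apply the usual peeling argument on the event $|\hat a|\le M\tau$. Let $M'$ be a sufficiently large multiple of $M$. If $2^iM'\tau<\|\hat h\|\le2^{i+1}M'\tau$, the last term is at least $c\,4^iM'^2\tau^2/2$. By Markov's inequality this has probability at most $C/(2^iM')$. Summing over $i\ge0$ gives $\|\hat h\|=UO_P(\tau)$.

*Step 3: the regression equation.* Fix a unit vector $e$, and let
$$f_{a,h}=\psi\Big(\frac{Y-(\theta_j+h)^\top X}{s+a}\Big)e^\top X.$$
Then $P_nf_{\hat a,\hat h}=0$ and $\mathsf E_Hf_{0,0}=0$. We bound two remainders for $|a|,\|h\|\le\delta$, where $\delta$ is a constant multiple of $\tau$.

The first is $(P_n-H)(f_{a,h}-f_{0,0})$. Under X.2 we have $\mathsf E_H(e^\top X)^2\|X\|^2\le Cp$, so Lemma 6 bounds its expected supremum by $C\delta\tau$. Under X.1, apply Lemma 6 on $\{|e^\top X|\le M\}$, and use the Lipschitz bound and the Cauchy–Schwarz inequality on the complement. This gives the bound $C\delta\{M\tau+\sqrt{p\,\omega(M)}\}$. For fixed $p$ it is $o(n^{-1/2})$ when $M=n^{1/4}$.

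The second is the Taylor remainder of $\mathsf E_Hf_{a,h}$. The functions $\psi'(t)$ and $t\psi'(t)$ are Lipschitz and compactly supported. With $V=|a|+|h^\top X|$, it follows that
$$\big|\mathsf E_Hf_{a,h}+e^\top(C_jh+d_ja)/s\big|\le C\,\mathsf E_H|e^\top X|\,V\min(1,V).$$
The right side is at most $C\delta^2$ under X.2. Under X.1 it is at most $C\{M\delta^2+\delta\sqrt{\omega(M)}\}$.

By P.2 the eigenvalues of $C_j$ are bounded away from zero. They are also bounded above, as is $\|d_j\|$. Taking $e$ proportional to $C_j^{-1}\lambda$ gives
$$\lambda^\top\hat h=j\lambda^\top C_j^{-1}\{\sigma P_n\psi(t_j)X-d_j(\hat\sigma_n-\sigma)\}+R_n',\tag{8.12}$$
where $R_n'$ has the orders stated in (i) and (ii).

*Step 4: the scale equation.* Lemma 6, Steps 1 and 2, and a Taylor expansion using $\nabla_\theta g(\theta_1,\sigma)=0$ give
$$b=g_n(\hat\theta_{1,n},\hat\sigma_n)=b-b_H\frac{\hat\sigma_n-\sigma}\sigma+\nu_n(\theta_1,\sigma)+UO_P(\tau^2).$$
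By P.1, $b_H\ge c$. Hence $\hat\sigma_n-\sigma=P_nJ+UO_P(p/n)$. Substituting this into (8.12) gives the regression expansion.

*Step 5: normality.* The upper bounds on the variances are immediate. For the lower bound, $\lambda^\top\Sigma_j\lambda$ is at least a constant times
$$\mathsf E_{H_0}\big[\psi(t_j)e^\top X-\gamma\{\rho(t_1)-b\}\big]^2,\qquad \gamma=e^\top d_j/b_H.$$
This expectation is continuous in $(e,\gamma,\theta_1,\theta_j,\sigma)$. Under B.1 a rotation reduces it to dimension at most $4$, so these parameters range over a fixed compact set.

The expectation never vanishes on that set. If it did, the positivity of the error density would force the integrand to vanish for all $Y$, for almost every $X$. Letting $|Y|\to\infty$ gives $\gamma=0$. Then $e^\top X=0$ almost surely, which is false. The same compactness argument bounds $\mathsf E_HJ^2$ from below.

Finally, $J$ is bounded and $(\lambda^\top I_j)^2\le C\{1+(e^\top X)^2\}$. By X.1, Lindeberg's condition holds along every sequence $(H_n,\lambda_n)$. The expansions and Pólya's theorem give (5.1) and the assertion for the scale. For fixed $p$, the Cramér–Wold device along the same sequences gives the multivariate assertion. ∎

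**Proof of Theorem 4.** For fixed $p$, the preceding proof uses only P.1, P.2, the moment conditions, the independence of $u$ and $X$, the positivity of the error density and the nonsingularity of $\mathsf E_{H_0}XX^\top$. For (a) it is therefore enough to verify P.1 and P.2.

Under B.2, $P(|u-a|\le r)<P(|u|\le r)$ for $a\ne0$ and $r>0$. So $g_{H_0}(\cdot,s)$ is uniquely minimized at $0$. Also $g_{H_0}(\theta,s)\to1$ as $\|\theta\|\to\infty$, by dominated convergence along sequences for which $\theta/\|\theta\|$ converges. Thus P.1 holds with $s_1,s_2$ defined by
$$\eta\,\mathsf E\rho(u/s_1)=b,\qquad \eta\,\mathsf E\rho(u/s_2)=b-\varepsilon.$$
Both tend to $\sigma_0$ as $\varepsilon\to0$. Consequently $g_H(\cdot,\sigma(H))\to g_{H_0}(\cdot,\sigma_0)$, uniformly in $\theta$ and $H$.

Since $\kappa<\kappa_0$, there are $r,c>0$ such that the smallest eigenvalue of $s^2\nabla_\theta^2g_{H_0}$ exceeds $\frac{24}5\kappa+2c$ when $\|\theta\|\le r$ and $|s-\sigma_0|\le r$. For small $\varepsilon$, the smallest eigenvalue of $s^2\nabla_\theta^2g_H$ then exceeds $c$ on this set. Moreover, $g_H(\theta,\sigma(H))-b$ is bounded away from zero for $\|\theta\|\ge r/2$. These two facts give uniqueness and P.2 for $j=1$.

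For (b), let $s$ solve $\eta\,\mathsf E\rho(u/s)+\varepsilon\rho(t_*)=b$, so that $s\to\sigma_0$ as $\varepsilon\to0$. Let $H^*$ be uniform on the four points with $Y=\pm t_*s$, $W_1=\pm\sqrt{\kappa/\varepsilon}$ and all other covariates zero. Then $H\in\mathcal H_p(\varepsilon,L)$ and $g(0,s)=b$.

The second derivative of $g(\cdot,s)$ at $0$ along the first slope is $s^{-2}\{\eta\,\mathsf E\psi'(u/s)-\frac{24}5\kappa\}$, which is negative for small $\varepsilon$. Hence $0$ does not minimize $\sigma(H,\cdot)$. This function is even and attains its minimum, so its minimizers come in distinct pairs $\pm\theta$. ∎

**Proof of Theorems 1(b) and 5(b).** The use of symmetry to produce tied minima goes back to Freedman and Diaconis (1982). Step 3 below is an instance of the limit theory for optimal values of Shapiro (1991).

Fix $k>1$; for Theorem 1(b) any such $k$ will do. Since T fails and $D$ is strictly decreasing, we can choose $\kappa'\le\varepsilon L^2$ such that
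$$\eta D_*<\tfrac{24}5\kappa'<\eta D(v_*/k^2).\tag{8.13}$$
Choose $0<r_1<5^{-1/2}<r_2<1$ with $\psi(r_1)=\psi(r_2)$. Then $\psi'(r_1)>0>\psi'(r_2)$.

For small $w>0$, let $\mu$ give the pair $(Y/s,W_1)$ the following masses, with all other covariates equal to zero:

- mass $\varepsilon-3w$ at $(0,0)$;
- mass $w$ at each of $(kr_1,0)$ and $(-kr_2,0)$;
- mass $w/4$ at each of the four points $(\pm t_*,\pm\sqrt{\kappa'/w})$.

Then $\int XX^\top d\mu=\operatorname{diag}(\varepsilon,\kappa',0,\dots,0)$, so $H=\eta H_0+\mu\in\mathcal H_p(\varepsilon,L)$ for every $s>0$. The distribution $H$ is invariant under $W_1\mapsto-W_1$.

It remains to choose $s$. As a function of $\theta/s$, the contribution of $\mu$ to $g(\theta,s)$ does not depend on $s$. It is nonnegative, and at most $3w$ at the origin. Since $|\partial_vN_0|\le3$, the quantity $\inf_\theta g(\theta,s)$ is continuous in $s$. By (8.5) it exceeds $\eta\{1-m(s^{-2})\}$ by an amount in $[0,3w]$. We can therefore choose $s=s_w$ so that it equals $b$. Then $\sigma(H)=s_w$, and $s_w^{-2}\to v_*$ as $w\to0$.

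*Step 1: the S-functional is not unique.* By (8.5), every minimizer satisfies $\|\theta/s_w\|^2\le v_*-s_w^{-2}\to0$. At a minimizer with first slope $\beta_1=0$, the second derivative of $g$ with respect to $\beta_1$ would be
$$\eta D_*+\tfrac12\kappa'\{\psi'(t_*-\alpha)+\psi'(-t_*-\alpha)\}+o(1)=\eta D_*-\tfrac{24}5\kappa'+o(1).$$
This is negative for small $w$, by (8.13). Hence every minimizer $\theta$ has $\beta_1\ne0$, and its reflection $\theta^-$ in that coordinate is a second minimizer.

*Step 2: the MM-functional is regular.* Regard $g(\theta,ks_w)$ as a function of $\gamma=\theta/(ks_w)$. The origin is stationary, by symmetry and $\psi(r_1)=\psi(r_2)$. The value there is at most $\eta\{1-m(k^{-2}s_w^{-2})\}+3w$. By (8.5), all global minimizers therefore tend to $0$ as $w\to0$.

Near the origin, the Hessian of the central part is close to $\eta D(v_*/k^2)$ times the identity. The atom at $(0,0)$ contributes a positive semidefinite matrix. The other atoms contribute at least $-\frac{24}5\operatorname{diag}(3w,\kappa',0,\dots,0)$. By (8.13), the Hessian is positive definite on a fixed ball about the origin for all small $w$.

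Fix $w$ small enough for both steps. Then $\theta_k(H)=0$ is the unique minimizer, and P.2 holds at $H$ for $j=k$. The symmetric components contribute nothing to $d_k$, so
$$d_k=w\{r_1\psi'(r_1)-r_2\psi'(r_2)\}(1,0,\dots,0)^\top\ne0.$$

*Step 3: the limit of the scale.* Let $\mathcal M$ be the compact set of minimizers of $\sigma(H,\cdot)$. Put
$$B(\theta)=-\sigma\,\partial_sg(\theta,\sigma),\qquad G_n(\theta)=\frac{\sqrt n\,\nu_n(\theta,\sigma)}{B(\theta)},\qquad T_n=\frac{\sqrt n(\hat\sigma_n-\sigma)}\sigma.$$
The bound $|\hat\sigma_n-\sigma|\le C\delta_n$ required only P.1, so $T_n=O_P(1)$. Uniform convergence of $g_n$ gives $\operatorname{dist}(\hat\theta_{1,n},\mathcal M)\to0$ in probability.

The loss functions are Lipschitz in $(\theta,s)$ on compact sets, with a square-integrable Lipschitz constant, and so they form a Donsker class. Hence $G_n$ converges weakly on $\{\|\theta\|\le K\}$ to a continuous centred Gaussian process $G$. Uniformly on that ball,
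$$\sqrt n\{g_n(\theta,\hat\sigma_n)-b\}=\sqrt n\{g(\theta,\sigma)-b\}+B(\theta)\{G_n(\theta)-T_n\}+o_P(1).$$
With probability tending to one, the left side is nonnegative and vanishes at $\hat\theta_{1,n}$.

Taking $\theta\in\mathcal M$ gives $T_n\le\min_{\mathcal M}G_n+o_P(1)$. Taking $\theta=\hat\theta_{1,n}$ and using $g(\cdot,\sigma)\ge b$ gives $T_n\ge G_n(\hat\theta_{1,n})-o_P(1)$. By asymptotic equicontinuity,
$$T_n=G_n(\hat\theta_{1,n})+o_P(1)=\min_{\mathcal M}G_n+o_P(1).\tag{8.14}$$

*Step 4: conclusion.* Let $\theta\in\mathcal M$. By symmetry $B(\theta)=B(\theta^-)$, and the losses at $\theta$ and $\theta^-$ differ with positive $H_0$-probability. Thus $G(\theta)-G(\theta^-)$ is a nondegenerate centred normal variable.

Suppose $\hat\theta_{1,n}$ converged in probability to a constant $\theta$. Then $\theta\in\mathcal M$, and (8.14) would give $G_n(\theta)\le G_n(\theta^-)+o_P(1)$. This is impossible, which proves Theorem 1(b).

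The same nondegeneracy shows that the integrable variable $T_\infty=\min_{\mathcal M}G$ satisfies
$$\mathsf ET_\infty\le\mathsf E\min\{G(\theta),G(\theta^-)\}<0.$$
The derivation of (8.12) for $j=k$ used P.2 only for $j=k$, so it applies to the present $H$. Therefore
$$\sqrt n\{\hat\theta_{k,n}-\theta_k(H)\}\ \xrightarrow{d}\ k\sigma C_k^{-1}(U-d_kT_\infty),$$
where $U$ is centred and jointly Gaussian with $G$. The mean of this limit is $-k\sigma C_k^{-1}d_k\,\mathsf ET_\infty\ne0$. ∎
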